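\documentclass[conference,10pt,twocolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite,url}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Communication Delay Costs a Factor $B^{1-\Theta(1/d)}$ in
Cooperative Zeroth-Order Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that jointly minimize a smooth nonconvex function of $d$ variables. Each agent controls a block of the variables, observes values of a local cost, and hears from the others with delay at most $B$. Zheng, Javidi and Touri gave a method that needs no problem parameters and has average squared gradient norm $\Oc(T^{-1/2+\varepsilon})$. Waiting for all messages before each gradient step gives order $B/T$. We show that in fixed dimension even this linear dependence on $B$ can be beaten. Our method needs no problem parameters, allows unbounded delays, and has squared gradient norm
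$\widetilde\Oc(B^{2-\frac{2}{d-1}}/T^2+B^{1-\frac1{d-1}-\frac2d}/T)$
at time $T$. The first term is optimal for every $d\ge4$, which determines the minimax rate for long delays up to logarithms. In the second term, the exponent of $B$ cannot be lowered below $1-\frac{7}{2d}-\Oc(d^{-3/2})$.
\end{abstract}

\section{Introduction}
In many networked systems, wind farms among them \cite{marden}, each agent sets a few variables and measures a cost that depends on everyone's choices. The agents want to minimize the average cost. This differs from consensus optimization, where each agent can evaluate its cost at its own copy of the decision vector. Here one evaluation of the objective needs a joint action, and its outcome is known only after the measurements have crossed the network.

Such systems often have no usable model, so gradients must be estimated from function values \cite{ns}. Tang, Ren and Li \cite{tang} analyzed two-point estimators under delay and obtained the rate $\Oc(T^{-1/2})$ for the average squared gradient norm, with tuned parameters. An asynchronous single-point scheme appears in \cite{shen}. Zheng, Javidi and Touri \cite{zjt} removed the tuning. Their main theorem gives $\Oc(T^{-1/2+\varepsilon})$ for Lipschitz and smooth local costs under bounded delays.

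A delay $B$ lets the agents make about $B$ queries before they see any answer, so the problem is related to parallel optimization. When the dimension grows polynomially with the inverse accuracy, polynomially many parallel queries do not speed up gradient descent \cite{zhts}. In fixed dimension, the trapping methods of \cite{bm,hz} finish in logarithmically many rounds, but each round needs a number of queries that grows with the accuracy. A constant number of rounds on the cube is treated in \cite{zhts}, and discrete local search in rounds in \cite{bl}. For sequential queries, gradient descent was recently shown to have the optimal exponent for $d\ge7$ \cite{zls} and for $d\ge6$ \cite{opw}. We know of no earlier result on how the rate on $\R^d$, with $d$ fixed, trades off against a given delay.

We give such a result, with an algorithm that is parameter-free as in \cite{zjt}. The rate in $T$ improves to $\widetilde\Oc(1/T)$, the delay may be unbounded, and its cost drops below $B^{1-3/d}$. We also prove two lower bounds.

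Several ideas are borrowed. Boxes with unreachable boundary come from \cite{bm,hz}. Combining descent with random sampling goes back to Aldous \cite{aldous}. Ou, Paudice and Wang \cite{opw} use the principle that either a local search is cheap or an earlier random sample would have found a later, lower point. They also use nested rooms with hidden exits in their lower bounds. Cutting a hidden path at many places follows \cite{aaronson,opw}. Our contributions are the parallel search, its analysis through a strictly concave penalty, and lower bounds on the number of rounds.

\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive constants that depend only on $d$ and may change between lines. The notation $\widetilde\Oc$ hides powers of $\log T$. An $N$-cell is a closed cube of the grid $N\mathbb Z^d$, and a face is a $(d-1)$-dimensional face of a cell.

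\section{Problem Formulation}
There are $n$ agents, and their goal is a stationary point of
\[
f(\x)=\frac1n\sum_{i=1}^n f_i(\x^1,\dots,\x^n),\qquad \x\in\R^d .
\]
Agent $i$ controls $\x^i\in\R^{d_i}$ and starts from $\x_0^i$. We allow $d_i=0$, in which case the agent is only a sensor. The agents share a clock and know the block sizes.

At each step $t=0,1,\dots$ the agents play at most two joint actions, as in \cite{zjt}. Agent $i$ observes the exact value of $f_i$ at these actions and broadcasts a time-stamped message. It also holds a nominal decision $\x^i(t)$, and performance is measured at $\x(t)$.

\section{The Main Results}
We first describe a centralized procedure, \textsc{Search}, that queries a $1$-smooth function $F$ in \emph{rounds}. All queries of a round are chosen before any is answered. Its parameters are integers $Q\ge1$ and $\ell$.

The state consists of a point $\x$, a phase number $p$, a power of two $R$, and a box $Z$. The box is a union of $R$-cells and has sides at most $3R$. Initially $\x=0$, $p=0$, $R=2^\ell$ and $Z=[-R,R]^d$. In phase $p$, define
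\begin{align*}
h(r)&=(1+p/\ell)\,r+(1+r)^{1-1/\ell}-1,\\
\sigma(\x,\y)&=F(\x)-F(\y)-h(\|\x-\y\|).
\end{align*}
We call $\y$ \emph{reachable} from $\x$ if $\sigma(\x,\y)\ge0$. Put $\delta(N)=N/(300\ell)$, and let $N_*$ be the least power of two with $\delta(N_*)>4d$.

For a power of two $N\in[N_*,R/2]$, take the $3^d$ $N$-cells centered on an $N$-cell containing $\x$, and let $Z_N$ be the intersection of their union with $Z$. The \emph{wall} $\Sigma_N$ is the union of the faces of side $N$ that lie in $\partial Z_N$ but not in $\partial Z$. Its distance from $\x$ is at least $N$. The \emph{wall search at mesh $N$} starts with these faces live. For $\rho=N,N/2,\dots$ it does the following.
\begin{itemize}
\item Query the vertices of the live faces, which have side $\rho$. If $4d\rho^2<\delta(N)$, stop: the search \emph{completes}.
\item Discard each face whose vertices $\bv$ all have $\sigma(\x,\bv)<-4d\rho^2$. If more than $Q$ faces remain, stop: the search \emph{overflows at $\rho$}.
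\item Split each remaining face into faces of side $\rho/2$.
\end{itemize}
By the choice of $N_*$, we always have $\rho\ge1$.

An iteration of \textsc{Search} runs the wall searches at all meshes in parallel. It also queries the $2d$ \emph{compass points} $\x\pm N_*\boldsymbol e_j$. For each power of two $r\in[1,4R]$, it queries $Q$ independent uniform points of $\x+[-r,r]^d$. It then applies the first of the following rules that fits.
\begin{enumerate}
\item If $R=N_*$, or no compass point is a reachable point of $Z$, return $\x$.
\item If a wall search, at mesh $N$, completed and none of its queried vertices is reachable, replace $(Z,R,p)$ by $(Z_N,N,p+1)$.
\item \emph{Move} to $\x^+$, a point of least value among the queried reachable points of $Z$.
\end{enumerate}

We also use ordinary gradient descent, called \textsc{Descent}. It starts at $0$. In each round it forms the forward-difference gradient $\boldsymbol g$ with increment $d^{-1/2}$, returns $\x$ if $\|\boldsymbol g\|\le2$, and otherwise moves to $\x-\boldsymbol g$.

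The agents run these procedures in epochs $[H,2H)$, $H=2,4,8,\dots$, with $\ell=3\log_2H$. The first half of an epoch is divided into equal slots. There is one slot for each procedure and each triple of powers of two $a,b\in[2^{-\ell},2^\ell]$, $Q\in[1,2^\ell]$. In that slot every agent simulates the procedure on
\[
F(\y)=f(\x_0+a\y)/b .
\]
The queries of a round are played one per step, and then the agents wait $Q$ steps. Each agent draws its own coordinates of the random points, and broadcasts its block of $\y$ and its observed cost. The returned point gives the slot's \emph{candidate} $\x_0+a\y$. An agent that lacks a needed message, or runs out of time, takes $\x_0^i$ as its block of the candidate.

In the third quarter of the epoch, the agents measure the forward-difference gradient of $f$ at every candidate, with increment $H^{-2}d^{-1/2}$. In the last quarter they wait. The candidate with the shortest measured gradient is $\x(t)$ throughout the next epoch. Ties are broken by a fixed rule. An agent that has no such selection uses $\x^i_0$.

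\subsection{Analysis}
Our assumptions are weaker than those of \cite{zjt}. The first concerns only the global cost.

\begin{assumption}[Objective]\label{a:f}
The function $f$ is $L$-smooth and $f(\x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Delay]\label{a:B}
A message sent at step $t$ reaches every agent by the end of step $t+B(t)$, where $B(t)\ge1$ is a nondecreasing integer sequence.
\end{assumption}

If only the freshest message is guaranteed to arrive, as in \cite{zjt}, let each message repeat the earlier ones. The algorithm uses none of $L$, $\Delta$, $B$ or the horizon. Put
\[
\theta=\frac1{d-1}+\frac2d>\frac3d .
\]

\begin{theorem}\label{t:up}
Let $d\ge2$ and let Assumptions \ref{a:f} and \ref{a:B} hold. Let $t\ge4\max\{L,1/L,\Delta,1/\Delta\}$ and $B=B(t)$. If $t\ge CB\log^{10}t$, then with probability at least $1-t^{-3}$,
\begin{equation}\label{e:main}
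\|\nabla f(\x(t))\|^2\le CL\Delta\Big(\frac{B^{2-\frac2{d-1}}}{t^2}+\frac{B^{1-\theta}}{t}\Big)\log^{22}t .
\end{equation}
Also, for an absolute constant $C_0$, if $t\ge C_0(d+B)\log^3t$ then
\begin{equation}\label{e:gd}
\|\nabla f(\x(t))\|^2\le C_0L\Delta\,(d+B)\,t^{-1}\log^3t .
\end{equation}
\end{theorem}

The new estimate is \eqref{e:main}, whose constant grows at least exponentially with $d$. Estimate \eqref{e:gd} is the usual bound for gradient descent. We include it so that the same algorithm keeps a linear dependence on $d$.

For $d\ge200$, put $\eta=\sqrt{3/(d-1)}$ and
\[
\theta'=\frac{7/2+3\eta}{(1-\eta)(d-1)}=\frac7{2d}+\Oc(d^{-3/2}).
\]

\begin{theorem}\label{t:low}
Let $d\ge4$ and $1\le B\le T$. Consider two agents with $(d_1,d_2)=(d,0)$ and constant delay $B$. For every randomized algorithm, even one that knows $L,\Delta,B,T$, there are $2L$-smooth and $C\sqrt{L\Delta}$-Lipschitz local costs satisfying Assumption~\ref{a:f} for which
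\[
\E\|\nabla f(\x(T))\|^2\ge cL\Delta\,B^{2-\frac2{d-1}}/T^2 .
\]
If $d\ge200$, the same holds with right side $cL\Delta B^{1-\theta'}/T$.
\end{theorem}

If empty blocks are not allowed, give agent 2 one coordinate on which the costs do not depend. The bounds then hold with $d-1$ in place of $d$. In the criterion of \cite{zjt}, the two theorems give the following.

\begin{corollary}\label{c:avg}
Suppose in addition that $f$ is $G$-Lipschitz, and let $M(T)=\frac1{T+1}\sum_{t=0}^T\E\|\nabla f(\x(t))\|^2$.

(i) For bounded delays, $M(T)=\Oc(T^{-1}\log^4T)$.

(ii) For $d\ge4$ and $B(t)=\lceil(t+1)^\alpha\rceil$ with $0<\alpha<1$, we have $M(T)=\widetilde\Oc(T^{-\beta})$, where
\[
\beta=\min\Big\{2-2\alpha+\frac{2\alpha}{d-1},\ 1-\alpha+\alpha\theta\Big\}.
\]
If $\alpha\ge(1+\frac2d-\frac1{d-1})^{-1}$, no algorithm has a larger worst-case exponent.
\end{corollary}

Part (i) already improves the rate $\Oc(T^{-1/2+\varepsilon})$ of \cite{zjt}. In part (ii), a bound of order $B/T$ gives only the exponent $1-\alpha$, which is smaller than $\beta$ for every $\alpha$. Moreover $\beta>2/(d-1)$ even as $\alpha\to1$.

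In terms of the number $k=T/B$ of round trips, the minimax rate is $L\Delta/(k^2B^{2/(d-1)})$, up to logarithms, for $C\log^{10}T\le k\le B^{2/d-1/(d-1)}$. In this range the error falls quadratically in $k$, although $f$ is nonconvex.

The second term of \eqref{e:main} is not shown to be sharp. For $d\le5$ and bounded delay, the sequential methods of \cite{hz,opw} have a better exponent in $T$ than $1/T$. Also, unlike in \cite{zjt}, our trial actions can be far from $\x(t)$.

\section{Proof of Main Results}
We first show that \textsc{Search} is correct. We then count its moves. All but a few moves are made next to a large set of low points, and random sampling prevents this from happening often. The lower bounds are proved last.

\subsection{The upper bound}
In Lemmas \ref{l:strict}--\ref{l:count}, $F$ is $1$-smooth, $F(0)-\inf F\le K$ with $1\le K\le2^{\ell-1}$, and $\ell\ge C$. Since $R$ at least halves between phases, $p\le\ell$. Thus $h$ is concave, $h(0)=0$ and $1\le h'\le3$. Within a phase, it follows that
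\begin{equation}\label{e:super}
\sigma(\x,\z)\ge\sigma(\x,\y)+\sigma(\y,\z).
\end{equation}
Strict concavity improves this when both steps are large.

\begin{lemma}\label{l:strict}
Let $\x,\y,\z\in Z$ with $\sigma(\x,\y),\sigma(\y,\z)\ge0$. If $F(\x)-F(\y)$ and $F(\y)-F(\z)$ are at least $g\ge6$, then $\sigma(\x,\z)\ge g/(150\ell)$.
\end{lemma}
\begin{proof}
Let $a\le b$ be the two step lengths. If $a\le g/6$, the shorter step has $\sigma\ge g-3a\ge g/2$, and \eqref{e:super} suffices. Otherwise $a\ge1$, and $\sigma(\x,\z)$ is at least $h(a)+h(b)-h(a+b)$, which equals
\[
\Big(1-\frac1\ell\Big)\int_0^a\big[(1+u)^{-1/\ell}-(1+b+u)^{-1/\ell}\big]\,du .
\]
Here $1+u\le4^\ell$ and $(1+b+u)/(1+u)\ge3/2$. So the integrand is at least $\frac14(1-(2/3)^{1/\ell})\ge1/(12\ell)$. The expression is at least $a/(24\ell)\ge g/(144\ell)$.
\end{proof}

Let $\y$ lie in a face of side $\rho\ge1$. Round its coordinates independently to get a random vertex with mean $\y$ and mean squared distance at most $d\rho^2/4$ from $\y$. By smoothness, some vertex $\bv$ satisfies
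\begin{equation}\label{e:round}
\begin{aligned}
F(\bv)&\le F(\y)+d\rho^2/8,\\
\sigma(\x,\bv)&\ge\sigma(\x,\y)-4d\rho^2 .
\end{aligned}
\end{equation}
The second line uses $\|\bv-\y\|\le\sqrt d\rho$ and $h'\le3$. Hence a face containing a reachable point is never discarded. If a wall search stops at side $\rho$, then for every reachable $\y$ on the wall it has queried a vertex satisfying \eqref{e:round}.

\begin{lemma}\label{l:correct}
At all times $\x\in Z$ and no point of $\partial Z$ is reachable from $\x$. The returned point has $\|\nabla F(\x)\|\le C\ell$.
\end{lemma}
\begin{proof}
The first claim holds initially because $R>K$. Moves preserve it by \eqref{e:super}. When rule 2 applies, \eqref{e:round} gives $\sigma(\x,\y)<\delta(N)$ on $\Sigma_N$. Increasing $p$ lowers $\sigma(\x,\y)$ by $\|\x-\y\|/\ell$, which exceeds $\delta(N)$ on $\Sigma_N$. Since $\partial Z_N\subseteq\partial Z\cup\Sigma_N$, the claim persists.

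Suppose $R=N_*$. A minimizer $\y$ of $F(\y)+h(\|\x-\y\|)$ over $Z$ is reachable, hence interior. So $\|\nabla F(\y)\|\le3$ and $\|\nabla F(\x)\|\le3+3\sqrt dN_*$.

Next, if some partial derivative at $\x$ has modulus at least $3+N_*$, the whole segment from $\x$ to one compass point is reachable. It cannot meet $\partial Z$, so that compass point lies in $Z$. In the other case of rule 1 we therefore have $\|\nabla F(\x)\|\le\sqrt d(3+N_*)$. Finally, $N_*\le C\ell$.
\end{proof}

Because of the compass points, each move lowers $F$ by at least $N_*$. Its \emph{size} is the power of two $\gamma$ with $\gamma\le F(\x)-F(\x^+)<2\gamma$. Call the move \emph{crowded of type $(\gamma,\rho)$} if the wall search at mesh $N=\min\{2\gamma,R/2\}$ overflowed at $\rho$ and $4d\rho^2\ge\delta(\gamma)$.

\begin{lemma}\label{l:few}
In each phase, at most $2\cdot6^d$ moves of a given size $\gamma$ are not crowded.
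\end{lemma}
\begin{proof}
Suppose $2\gamma\le R/2$. A reachable vertex of $\Sigma_{2\gamma}$ would lower $F$ by at least $2\gamma$, so none was queried. Since rule 2 did not apply, this search overflowed, and then $4d\rho^2\ge\delta(2\gamma)$. The move is crowded.

Otherwise $N=R/2\le\gamma$. Write $\delta=\delta(\gamma)$. For a move that is not crowded, the search stops with $4d\rho^2<\delta$. The box has at most $6^d$ $N$-cells, so it suffices to exclude three such moves with the same wall $\Sigma$. Let the first start at $\x'$ and the third at $\x$. Lemma~\ref{l:strict}, applied to $\x',\x'^+,\x$, gives $\sigma(\x',\x)\ge2\delta$.

Suppose some $\y\in\Sigma$ has $\sigma(\x,\y)\ge-\delta$. Then $\sigma(\x',\y)\ge\delta$. By \eqref{e:round}, the search at $\x'$ queried a reachable $\bv$ with
\[
F(\bv)\le F(\y)+\delta\le F(\x)+2\delta<F(\x'^+),
\]
contrary to the choice of $\x'^+$. So $\sigma(\x,\cdot)<-\delta$ on $\Sigma$. The search at $\x$ then finds no reachable vertex, and it cannot overflow with $4d\rho^2<\delta$. It completes, so rule 2 applies instead of a move, a contradiction.
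\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l:count}
With probability at least $1-4^{-\ell}$, \textsc{Search} returns within
\[
C\ell^6\big(1+\sqrt K\,Q^{-1/(d-1)}+KQ^{-\theta}\big)
\]
rounds, each of at most $C\ell Q$ queries.
\end{lemma}
\begin{proof}
Fix an iteration and a radius $r$. Let $\Phi=F$ on the reachable points of $Z$ and $\Phi=\infty$ elsewhere. Suppose that more than a fraction $\pi=8\ell/Q$ of $\x+[-r,r]^d$ has $\Phi$ below all $Q$ sampled values. Then every sample missed the smallest sublevel set of $\Phi$ of fraction at least $\pi$. Given the past, this has probability at most $e^{-8\ell}$. There are at most $K+\ell+1\le2^\ell$ iterations and $\ell+3$ radii. So with probability at least $1-4^{-\ell}$, for every move and every $r$,
\begin{equation}\label{e:sample}
\operatorname{vol}\{\z\in\x+[-r,r]^d:\Phi(\z)<F(\x^+)\}\le(2r)^d\,\frac{8\ell}Q .
\end{equation}
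We work on this event.

Fix a phase and a type $(\gamma,\rho)$, and put $q=Q^{1/(d-1)}$. A wall has at most $C(N/\rho)^{d-1}$ faces of side $\rho$, and $N\le2\gamma$. Overflow therefore implies $\rho\le C\gamma/q$. Let $m=\lceil2400d\ell\rho^2/\gamma\rceil$. Since $4d\rho^2\ge\delta(\gamma)$,
\[
2\le m\le C\ell\rho^2/\gamma\le C\ell\rho/q .
\]
Take $2m+1$ successive moves of this type. Let the first start at $\x'$ and the last at $\x$, and put $g=F(\x')-F(\x)\ge2m\gamma$. Lemma~\ref{l:strict}, applied through the start of the middle move, gives
\[
\sigma(\x',\x)\ge m\gamma/(150\ell)\ge16d\rho^2 .
\]

The overflow at $\x$ supplies at least $cQ$ distinct points $\bv\in\rho\mathbb Z^d\cap Z$ with $\sigma(\x,\bv)\ge-4d\rho^2$. The sets
\[
\{\z:\|\z-\bv\|<\rho/2,\ \langle\nabla F(\bv),\z-\bv\rangle\le0\}
\]
are disjoint, and their union $U$ has volume at least $cQ\rho^d$. By smoothness, $\sigma(\x,\z)\ge-5d\rho^2$ on $U$. By \eqref{e:super}, all of $U$ is reachable from $\x'$. In particular, no $\bv$ lies on $\partial Z$, by Lemma~\ref{l:correct}. Since $Z$ is a union of $\rho$-cells, $U\subseteq Z$. For $\z\in U$ we also have
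\[
F(\z)\le F(\x)+5d\rho^2\le F(\x')-m\gamma<F(\x'^+)
\]
and $\|\z-\x'\|\le g+C\gamma\le Cg$. So \eqref{e:sample}, at $\x'$ and with some $r\le Cg$, gives $Q\rho^d\le Cg^d\ell/Q$. Hence
\[
g\ge c\rho\,Q^{2/d}/\ell .
\]
The total decrease is at most $K$. The number of moves of this type in the phase is therefore at most
\[
(2m+1)\Big(1+\frac{C\ell K}{\rho Q^{2/d}}\Big)\le C\ell^2\Big(\frac\rho q+\frac K{Q^\theta}\Big).
\]
If $\rho>\sqrt K$, we use instead the bound $K/\gamma\le C\sqrt K/q$. In both cases the count is at most $C\ell^2(\sqrt K/q+K/Q^\theta)$.

There are at most $C\ell^3$ choices of phase and type. Lemma~\ref{l:few} bounds the other moves, and rule 2 applies at most $\ell$ times. Each iteration has at most $\ell$ rounds of $C\ell Q$ queries.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:up}.}
Let $t\in[2H,4H)$ and consider the epoch $[H,2H)$. Then $L,\Delta\in[1/H,H]$. Given $K\in[1,H^2]$, choose powers of two
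\[
b\in\Big[\frac\Delta K,\frac{2\Delta}K\Big),\quad
a\in\Big(\frac12\sqrt{\frac bL},\sqrt{\frac bL}\Big],\quad Q\in[B,2B).
\]
This triple has its own slots. In them $F$ is $1$-smooth with gap at most $K$, and all messages arrive in time. Also $\|\nabla f\|^2\le(8L\Delta/K)\|\nabla F\|^2$ at corresponding points. A slot has length of order $H/\ell^3$.

For \eqref{e:main}, let $k=cH/(B\ell^{10})$, which is at least $1$ by hypothesis, and take
\[
K=\min\{k^2Q^{2/(d-1)},\,kQ^\theta\}\in[1,H^2].
\]
By Lemma~\ref{l:count}, \textsc{Search} needs at most $C\ell^7Qk$ steps, except with probability $4^{-\ell}\le t^{-3}$. This fits in the slot when $c$ is small. By Lemma~\ref{l:correct}, its candidate has $\|\nabla f\|^2\le C\ell^2L\Delta/K$.

For \eqref{e:gd}, the gradient error in \textsc{Descent} is at most $1/2$. Each step thus lowers $F$ by at least $(\|\boldsymbol g\|^2-\|\boldsymbol g\|)/2\ge1$. Within $K+1$ rounds of $d+1+Q$ steps, it returns a point with $\|\nabla F\|\le5/2$. Take $K$ to be a small absolute multiple of $H/(\ell^3(d+B))$.

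In both cases the final measurements fit in the third quarter and arrive within the fourth. Each measured gradient has error at most $L/(2H^2)$. So the selected candidate has gradient norm within $L/H^2\le\sqrt{L\Delta/K}$ of the best one. \hfill$\blacksquare$

\subsection{The lower bounds}
We begin with a criterion for a random function to need many rounds.

\begin{lemma}\label{l:info}
Let $F$ be a random function, $Y_1\supseteq\dots\supseteq Y_N$ random sets, and $\G_1,\dots,\G_N$ $\sigma$-algebras. Suppose that $F$ agrees outside $Y_m$ with a $\G_m$-measurable function $F_m$. Put $\pi_m(\x)=\mathbb P(\x\in Y_{m+1}\mid\G_m)$, and suppose that always
\begin{equation}\label{e:hide}
\sum_{m<N}\pi_m(\x)\le1/Q\quad\text{for all }\x .
\end{equation}
If $N>100k$, an algorithm with $k$ rounds of $Q$ queries hits $Y_N$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Fix the random seed. Let $\tau_m$ be the first round with a query in $Y_m$, and let $\mathcal E_m=\{\tau_m=\tau_{m+1}\le k\}$. The queries $\y_1,\y_2,\dots$ of the run on $F_m$ are $\G_m$-measurable, and they agree with the true queries through round $\tau_m$.

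Let $j$ be the largest index with $\sum_{i\le j}\pi_m(\y_i)\le1/10$. With probability at least $9/10$, none of $\y_1,\dots,\y_j$ lies in $Y_{m+1}$. If this holds and $\mathcal E_m$ occurs, then $\y_1,\dots,\y_{j+1}$ are true queries. The sum $\Pi_m$ of $\pi_m$ over the true queries then exceeds $1/10$. Hence $\mathbb P(\mathcal E_m)\le1/10+10\E\Pi_m$.

By \eqref{e:hide}, $\sum_m\Pi_m\le k$. So the expected number of events $\mathcal E_m$ is at most $(N-1)/5$. Since $\tau_m$ is nondecreasing, $\tau_N\le k$ forces at least $N-1-k\ge0.99(N-1)$ of them. Markov's inequality finishes the proof.
\end{proof}

Let $D=d-1$ and write points as $(s,\y)\in\R\times\R^D$. The hard function increases with $s$, except inside a hidden tube where it decreases.

Let $\varphi(u)=(1+e^{1/u-1/(1-u)})^{-1}$ on $(0,1)$, with $\varphi=0$ to the left and $\varphi=1$ to the right. This function is $C^\infty$, and $\varphi'\ge\varphi(1-\varphi)$. A \emph{disc} is a pair $(\bc,w)$ of a center and a radius, and its cutoff is
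\[
\chi_{\bc,w}(\y)=\varphi(2-\|\y-\bc\|/w).
\]
A \emph{slide} over $[s_0,s_1]$ interpolates two discs linearly with weight $\mu(s)=\varphi(\frac{s-s_0}{s_1-s_0})$. Its cutoff is $X(s,\y)=\chi_{\bc(s),w(s)}(\y)$.

A \emph{room} is an $s$-interval divided into pieces, each a slide or a smaller room, such that each piece starts at the disc where the previous one ends. The first piece, the \emph{opening}, shrinks the entry disc $(\bc,W)$ about its center. The last piece, the \emph{closing}, stays at the exit disc $(\bv,w')$. Intervals are taken half-open. We use two constructions, in which all random offsets are independent.

\emph{Construction A.} Given $N$, let $S=C_1^2Q^{2/D}N$ for a large $C_1=C_1(d)$, and let $w=\sqrt{NS}$. There is one room, with entry disc $(0,W)$, where $W=10\sqrt DNS$. Its opening has length $W$ and ends at radius $w$. Then come $N$ \emph{short slides} of length $S$ and radius $w$, each of which shifts the center by a uniform vector in $[-S,S]^D$. The closing has length $S$.

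\emph{Construction B} ($d\ge200$). Here $\eta\le1/8$. Put $\lambda=1+\eta$, $\kappa=1+\lambda+\lambda^2$ and $\nu=C_1Q^{1/((1-\eta)D)}$, with $C_1=C_1(d)\ge16$ large. Define
\begin{gather*}
W_{-1}=\nu^\kappa,\quad W_j=\nu^{\lambda^j}W_{j-1},\quad A_j=2^jW_{j+1},\\
w=\sqrt{W_1},\qquad S=\nu w\le\nu^{7/2+3\eta}.
\end{gather*}
Then $w\le W_{-1}$ and $S\le W_0$. A room of level $j$ has entry disc $(\bc,W_j)$, exit radius $W_{j-1}$, an opening of length $W_j$, and a closing of length $W_{j+1}$. Write $U(r)$ for a new uniform vector in the ball of radius $r/4$.
\begin{itemize}
\item At level $0$, the opening ends at radius $w$. It is followed by $b_0=\lceil A_0/S\rceil$ short slides of length $S$, each to a disc $(\bc+U(S),w)$. A slide of length $W_0$ then leads to the exit $(\bc+U(W_0),W_{-1})$.
\item At level $j\ge1$, the opening ends at radius $W_{j-1}$. It is followed by $b_j=\lceil A_j/A_{j-1}\rceil$ rooms of level $j-1$. After each comes a slide of length $W_j$ to a disc $(\bc+U(W_j),W_{j-1})$. The last of these discs is the exit.
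\end{itemize}
A room of level $j$ contains $N_j=b_0\cdots b_j$ short slides, and $A_j\le SN_j\le3A_j$. Its length $R_j$ satisfies $R_0\le4SN_0$ and
\[
\frac{R_j}{SN_j}-\frac{R_{j-1}}{SN_{j-1}}\le\frac{W_j}{A_{j-1}}+\frac{2W_{j+1}}{A_j}=2^{2-j}.
\]
Thus $R_j\le8SN_j$.

Given a target $N'>N_0$, choose $J$ with $N_{J-1}<N'\le N_J$. The outermost room has level $J$ and center $0$. It keeps only $\lceil N'/N_{J-1}\rceil$ subrooms, and its closing has length $W_J$. It contains $N\in[N',2N']$ short slides.

In both constructions the outermost room occupies $[0,R)$ with $R\le CSN$. In a room with entry disc $(\bc,W)$, the cutoffs of all pieces after the opening vanish for $\|\y-\bc\|\ge W/2$. The radii and the displacement of any slide are at most $C$ times its length.

We now define the function. Take a room that starts at $s_0$ with entry disc $(\bc,W)$, and a \emph{depth} $a(s)=2s+\text{const}$ with $a(s_0)\ge W$. Put $E=a(s_0)-W$ and $a^\circ=a-E$. Define recursively
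\[
P[a]=E\,\Xi+P^\circ .
\]
Here $P^\circ=a^\circ X$ on a slide, and on a subroom $P^\circ$ is that subroom's $P[a^\circ]$. Before the closing, $\Xi=\chi_{\bc,W}$. On the closing, $\Xi=(1-\mu)\chi_{\bc,W}+\mu\chi_{\bv,w'}$. By induction, $0\le P[a]\le a$.

For the outermost room take $a(s)=2s+W$, so that $E=0$, and let $\psi(\y)=\int_0^{\|\y\|}\varphi(2u/W-1)\,du$. Define $F$ by
\[
F-\psi=\begin{cases}
-s-W+a\,\varphi(a/W)(1-\chi_{0,W}),&s<0,\\
s-P[a],&0\le s<R,\\
s-a\,\varphi(2-s/R)\chi_{\bv,w'},&s\ge R.
\end{cases}
\]

\begin{lemma}\label{l:analytic}
The function $F$ is $C$-smooth and $C\sqrt R$-Lipschitz, and $F(0)-\inf F\le2R$. Outside $\{s\ge R,\ \|\y-\bv\|\le2w'\}$ we have $\|\nabla F\|\ge c$.
\end{lemma}
\begin{proof}
At each end of a piece, $P^\circ$ agrees to infinite order with $a^\circ$ times the cutoff of the end disc. The same holds for $P[a]$, with $a$, at each end of a room. So $F$ is $C^\infty$. Also $F(0)=-W$ and $F\ge-W-2R$.

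At any point, $P[a]$ is the sum of one term $a^\circ X$ and at most one term $E\Xi$ per level. A term with depth at most $A$ and radii at least $r$ has gradient $\Oc(A/r)$ and Hessian $\Oc(A/r^2)$. In Construction A, and for the slides of level $0$, we have $A\le Cw^2$ and $r\ge w$. For the term $E\Xi$ of level $j$, and for the slides of level $j+1$, we have $A\le CA_{j+1}$ and $r\ge W_{j-1}$. Since $\kappa\le1/(2\eta)$,
\[
\frac{A_{j+1}}{W_{j-1}^2}=2^{j+1}\nu^{(\lambda^j-1)(\kappa-1/\eta)}\le2^{j+1}\nu^{-j/2}\le2^{1-j}.
\]
So the Hessians sum to at most $C$. All depths are at most $5R$, so the gradients sum to at most $C\sqrt R$. The same bounds hold for $\psi$ and for the two outer formulas, because $R\le Cw'^2$ for the outermost exit.

For the lower bound on the gradient, first consider $s-a^\circ X$ on a slide. Where $X=0$, its $s$-derivative is $1$. Elsewhere, $X$ is constant along the vector field
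\[
\big(1,\ \dot\bc(s)+\dot w(s)(\y-\bc(s))/w(s)\big),
\]
which has norm at most $C$. The derivative of $s-a^\circ X$ along this field is $1-2X$. If $|1-2X|\le1/2$, the $\y$-gradient has norm at least $a^\circ X(1-X)/w(s)\ge3/16$. So the gradient has norm at least $c$.

We now treat $s-P[a]$ by induction on the level, adding $\psi$ for the outermost room. The constant does not deteriorate in the induction.

On the opening, the extra term $-E\chi_{\bc,W}$, or $\psi$, does not depend on $s$. Like $-a^\circ X$, it is nondecreasing in $\|\y-\bc\|$, so it cannot shorten the gradient.

On the middle pieces, and on the outermost closing, the extra term has zero gradient for $\|\y-\bc\|\le W/2$. There the slide bound or the induction hypothesis applies. For other $\y$, the $s$-derivative is $1$.

It remains to treat the closing of an inner room of level $j$. Write $\chi=\chi_{\bv,w'}$. Where $\chi=0$, the $s$-derivative is at least $1$. Elsewhere the function is $s-E(1-\mu)-(E\mu+a^\circ)\chi$, with $s$-derivative $(1-\chi)(2+E\dot\mu)-1$. If this has modulus at most $1/2$, then $\chi\ge1/4$ and $1-\chi\ge1/(4+2E\dot\mu)$. The $\y$-gradient then has norm at least
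\[
\frac{a^\circ}{8W_{j-1}(2+E\dot\mu)}\ge c\,\frac{A_j/W_{j-1}}{A_{j+1}/W_{j+1}}=\frac c2\,\nu^{\lambda^j(1+\lambda-\lambda^2)}\ge\frac c2 .
\]

For $s<0$, the $s$-derivative of $F$ is $-1$ if $\|\y\|\le W$, and otherwise the radial derivative is at least $1$. For $s\ge R$ and $\|\y-\bv\|>2w'$, the $s$-derivative is $1$.
\end{proof}

\begin{lemma}\label{l:hide}
Both constructions satisfy the hypotheses of Lemma~\ref{l:info}, with $Y_N\supseteq\{s\ge R,\ \|\y-\bv\|\le2w'\}$.
\end{lemma}
\begin{proof}
Let $s_m$ be the right end of the $m$th short slide. Let $\G_m$ be generated by the offsets of the slides that end by $s_m$. For this proof, extend the outermost closing to $s=\infty$.

For $s\ge s_m$, let $\mathcal C$ be the smallest room containing both $s$ and the $m$th short slide. If the piece of $\mathcal C$ at $s$ is a slide, take its disc at $s$. If it is a subroom, take its entry disc. The section of $Y_m$ at $s$ is the closed ball with the center of this disc and twice its radius. For $s<s_m$ the section is empty.

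These sets are nested, because every cutoff in a subroom is supported in its doubled entry disc. For $s<s_m$, $F$ is $\G_m$-measurable. For $s\ge s_m$ and outside $Y_m$, $F$ involves only $s$, $\psi$, and the entry cutoffs of $\mathcal C$ and the rooms containing it, with deterministic coefficients. These are $\G_m$-measurable, which defines $F_m$.

Fix $\x=(s,\y)$. If $s<s_{m+1}$, then $\pi_m(\x)=0$. Otherwise we bound $\pi_m(\x)$ by $\mathbb P(\x\in Y_m\mid\G_m)$.

In Construction A, the center at $s$ includes $j\ge1$ complete shifts that are independent of $\G_m$, and different $m$ give different $j$. A log-concave density on $\R$ is at most the reciprocal of its standard deviation. So the center has conditional density at most $C(S\sqrt j)^{-D}$. Since $D\ge3$,
\[
\sum_m\pi_m(\x)\le C(w/S)^D\sum_{j\ge1}j^{-D/2}\le\frac{C}{C_1^DQ}\le\frac1Q .
\]

In Construction B, let $\mathcal C$ have level $j$, and put $e_j=\max\{1,\lambda^{j-1}\}$. The disc at $s$ is a convex combination of at most two discs. The center of each contains its own offset, independent of $\G_m$. This offset is uniform in a ball whose radius is at least $\nu^{e_j}/4$ times the radius of that disc. Indeed, each disc is the end of a short slide after the $m$th, the entry of a later subroom, or an exit not yet reached at $s_m$.

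Choose the disc with the larger weighted radius $r$, and condition on all other offsets. The section has radius at most $4r$, and its center is uniform in a ball of radius at least $\nu^{e_j}r/4$. Hence $\pi_m(\x)\le(16\nu^{-e_j})^D$.

At most one room of level $j$ contains $s$, so at most $N_j$ indices $m$ have this level. Also $N_j\le3A_j\le3\cdot2^j\nu^{2e_j/\eta}$. Using $\eta D=3/\eta$, $\nu^{(1-\eta)D}\ge Q$ and $e_j/\eta\ge j+7$, we obtain
\[
\sum_m\pi_m(\x)\le\frac{3\cdot16^D}{Q}\sum_{j\ge0}2^j\nu^{-j-7}\le\frac1Q
\]
for large $C_1$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:low}.}
Let $f_1=0$ and $f_2=2f$, where
\[
f(\x)=\frac{\Delta}{CR}\,F\big((\x-\x_0)\sqrt{LR/\Delta}\big).
\]
By Lemma~\ref{l:analytic}, these costs have the stated properties. Agent 1 chooses all actions and learns about $f$ only through delayed messages. So any $B+1$ consecutive steps form one round. Counting $\x(T)$ as a last query, the algorithm uses $k\le CT/B$ rounds of $Q=2(B+1)$ queries.

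Use Construction A with $N=100k+1$. By Lemmas \ref{l:info}--\ref{l:hide}, with probability at least $3/4$,
\begin{equation}\label{e:lb}
\|\nabla f(\x(T))\|^2\ge cL\Delta/R .
\end{equation}
Here $R\le Ck^2Q^{2/D}$. Averaging over $F$ gives a fixed instance with the first bound.

For the second bound, let $N'=100k+1$ and let $S,w,\nu,N_0$ be as in Construction B. If $N'>N_0$, that construction gives \eqref{e:lb} with $R\le CkS$. If $N'\le N_0\le2w/\nu$, Construction A gives it with $R\le Ck^2\nu^2\le CkS$. Since $S\le CQ^{\theta'}$, the bound follows. \hfill$\blacksquare$

\smallskip
\noindent\emph{Proof of Corollary~\ref{c:avg}.}
The conditions of Theorem~\ref{t:up} hold for all large $t$. The earlier steps and the failure events contribute $\Oc(G^2)$ to the sum. Summing \eqref{e:gd}, whose proof also covers $d=1$, gives (i). Summing \eqref{e:main} gives the upper bound in (ii).

For the lower bound, delay each message by exactly $B(t)$. The steps up to $T$ then form $k=\Oc(T^{1-\alpha})$ rounds of $Q=\Oc(T^\alpha)$ queries. So \eqref{e:lb} holds for each $\x(t)$, $t\le T$, with the same random $F$ from Construction A. Reducing $\Delta$ if necessary makes $f$ $G$-Lipschitz. Hence some instance has $M(T)=\Omega(T^{-(2-2\alpha+2\alpha/(d-1))})$. This exponent equals $\beta$ exactly when $\alpha(1+\frac2d-\frac1{d-1})\ge1$. \hfill$\blacksquare$

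\section{Conclusion}
We showed that cooperating agents can reach squared gradient norm $\widetilde\Oc(1/T)$ without knowing any problem parameter, and that in fixed dimension they can put the time spent waiting for messages to use. For long delays we found the minimax rate up to logarithms. For large fixed $d$ and long horizons, we showed that a delay $B$ costs a factor $B^{1-\Theta(1/d)}$, again up to logarithms. The constant in the exponent lies between $3$ and $7/2+o(1)$, and its exact value remains open. We have not optimized the constants or logarithmic factors, and we have not tested the method numerically.

\end{document}
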